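# Meta-Gradients through SGD Follow a Cauchy Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned optimizers are often trained on the logarithm of the final loss, so that the meta-gradient neither explodes nor vanishes. For full-batch gradient descent on a quadratic, this meta-objective is known to have a bounded derivative and a single local minimum. We determine what happens when the inner optimizer is stochastic. At a randomly drawn meta-parameter, the meta-gradient of a long unroll converges in distribution to the true gradient plus Cauchy noise. The limit is the same for one run as for the average of any subexponential number of runs. For SGD with Gaussian inputs of any nonsingular covariance, the noise is nonzero at almost every step size, and the local minima of the meta-objective become dense. We then show that clipping repairs the estimator: it is asymptotically unbiased for the smoothed meta-objective, and it tunes the step size in settings where the unclipped method fails. The Cauchy law also holds for learned preconditioners and, for single runs, for smooth neural network optimizers that converge to a nondegenerate interpolating solution.

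## 1 Introduction

The learning-to-learn approach tunes an optimizer by differentiating through its trajectory (Maclaurin et al., 2015). When training converges linearly, the final loss is exponentially small in the unroll length $t$, and so is its meta-gradient. The usual remedy is to differentiate the logarithm of the loss (Wichrowska et al., 2017).

Wang, Yuan, Wu and Ge (2021) justified this remedy for gradient descent on a quadratic $f$. They proved that $\frac1t\log f(w_t)$ has a bounded derivative in the step size and a unique local minimum, and that meta-gradient descent finds this minimum. They left open the extension to more complicated optimizers, including neural network optimizers.

In this paper we study stochastic inner optimizers. The log-loss is now a sum of $t$ weakly dependent increments, and it obeys a law of large numbers. One would expect the same of its derivative. This is false, even when every inner step decreases the loss, and we find the law that holds instead.

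### 1.1 Our Results

We ask two questions. What does back-propagation through a long stochastic unroll compute? Can its output still be used to tune the optimizer?

**Theorem 1** (Informal version of Theorem 3, Theorem 4 and Corollary 1). *Run SGD for $t$ steps on a least squares problem with an exact solution, with a step size $\eta$ drawn from any density. Let $\hat F$ be the average of $\frac1t\log f(w_t)$ over $m=e^{o(t)}$ independent runs, and let $F$ be its limit. Then $\hat F'(\eta)$ converges in distribution to $F'(\eta)+\kappa(\eta)\mathsf C$, where $\mathsf C$ is standard Cauchy and $\kappa$ does not depend on $m$. For Gaussian inputs, $\kappa>0$ almost everywhere, and any given interval contains a local minimum of $\hat F$ with probability tending to one.*

The logarithm therefore keeps the meta-gradient of order one. But when $\kappa>0$, neither a longer unroll nor a subexponential meta-batch makes it accurate. The noise is symmetric about the correct value, which leads to our second result.

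**Theorem 2** (Informal version of Theorem 5 and Theorem 6). *The clipped meta-gradient at a randomly perturbed meta-parameter is asymptotically unbiased for the gradient of the smoothed meta-objective. For isotropic Gaussian inputs, clipped meta-gradient descent locates the optimal step size of SGD, up to the size of the perturbation, at a rate independent of $t$. Without clipping, the iterates keep returning to the boundary of the search interval.*

The Cauchy law and the unbiasedness result allow any number of meta-parameters. Section 5 extends the Cauchy law to nonlinear losses and optimizers.

All our results are asymptotic in $t$ and concern the interpolation regime, where the loss can decay exponentially. We prove $\kappa>0$ for Gaussian and spherical inputs. For finite training sets we prove the limit law but do not decide whether its scale is positive.

### 1.2 Related Work

**Meta-gradients.** The closest work is Wang et al. (2021), whose optimization guarantees are for deterministic inner dynamics. Sambharya and Stellato (2024) solve the two- and three-step tuning problems for deterministic quadratics. Parmas et al. (2018) and Metz et al. (2019, 2021) trace unreliable unrolled gradients to chaos, and Metz et al. (2019) use the smoothed objective that appears in Section 4. The effect we study needs no chaos. Iutzeler et al. (2024) analyze the convergence of derivatives of SGD iterates. Such bounds do not control the derivative of the log-loss, which is a ratio of two vanishing quantities.

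**Heavy tails.** The iterates of SGD can have power-law tails whose index depends on the step size (Gürbüzbalaban et al., 2021), by the mechanism of Kesten (1973) and Goldie (1991). Our limit always has index one when it is nondegenerate. Theorem 4 is an analogue of the positivity of Goldie's constant.

**Random matrix products.** Ruelle (1979) proved that the Lyapunov exponent is analytic under an invariant cone condition. F. Wang (2022) studies limit theorems for derivatives of random products. Our Lemma 1 is the contraction argument of Le Page (1982), made uniform in a complex parameter. Deroin and Dujardin (2012) showed that the Laplacian of the Lyapunov exponent governs the distribution of special parameters in $\mathrm{SL}_2(\mathbb C)$ families. For monotone $2\times2$ families, Gorodetski and Kleptsyn (2021) located the exceptional real parameters, and Bezerra et al. (2022) proved a Thouless formula. We allow any dimension and assume no monotonicity.

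**Cauchy laws.** That Stieltjes transforms of singular measures on the line have Cauchy value distributions goes back to Boole. The last step of Lemma 4 uses the analytic argument of Aizenman and Warzel (2015); see also Breimesser and Pearson (2000). Their mechanism needs real poles, while our polynomials have complex zeros. The main new step, Lemma 3, bridges this gap. The proof of Theorem 5 follows the idea of Aleksandrov's (1981) theorem on truncated integrals of boundary values.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, and $[w]=w/\|w\|$. For unit vectors, $\|u\wedge v\|$ is the sine of the angle between them. The map induced by $M$ on exterior products is $\wedge^2M$. The positive constants $c,C$ may change from line to line and never depend on $t$ or $m$.

Convergence in distribution is written $\Rightarrow$. A standard Cauchy variable $\mathsf C$ satisfies $\mathbb Ee^{is\mathsf C}=e^{-|s|}$. A random vector $\Xi$ is *centered Cauchy* if every $\langle v,\Xi\rangle$ has the law of $\kappa_v\mathsf C$ for some scale $\kappa_v\ge0$.

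Lyapunov exponents need not be smooth. We say that $F$ has *gradient $\nabla F$ in measure* if, for every $v$, the quotient $(F(\theta+\delta v)-F(\theta))/\delta$ tends to $\langle v,\nabla F(\theta)\rangle$ in Lebesgue measure on compact sets as $\delta\to0$. For differentiable $F$ this is the usual gradient.

### 2.2 Learning-to-learn Framework

Let $d\ge2$. Let $M(\theta)$ be a random $d\times d$ matrix whose entries are real polynomials of degree at most $D$ in the meta-parameter $\theta\in\mathbb R^p$. A *run* uses independent copies $M_1,M_2,\dots$ and a fixed unit vector $w_0$:

$$w_t(\theta)=\Pi_t(\theta)w_0,\qquad \Pi_t=M_t\cdots M_1 .$$

The vector $w_t$ is the difference between the iterate and the solution. For SGD on least squares with an exact solution, $M(\eta)=I-\eta xx^\top$, where $x$ is the sampled input.

The loss is $f(w)=\frac12w^\top Hw$ with $H\succ0$. Given $m$ independent runs, whose starting vectors may differ, the empirical meta-objective is

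$$\hat F(\theta)=\frac1{mt}\sum_{j=1}^m\log f\big(w^{(j)}_t(\theta)\big).$$

Throughout, $m=m(t)$ is any sequence with $\log m=o(t)$.

**Definition 1.** A point $\theta\in\mathbb R^p$ is *regular* if the following hold.

1. For some $\alpha_0>0$, the expectation $\mathbb E[\|M(z)\|^{\alpha_0}+\|M(z)^{-1}\|^{\alpha_0}]$ is bounded on a complex neighborhood of $\theta$.
2. The semigroup generated by the support of $M(\theta)$ in $\mathrm{GL}_d(\mathbb R)$ is *strongly irreducible* and *proximal*. That is, it preserves no finite union of proper nonzero subspaces, and it contains a matrix with a simple eigenvalue of strictly largest modulus.

We fix an open set $\Theta\subset\mathbb R^p$ in which almost every point is regular. At regular points, $\gamma(\theta)=\lim_t\frac1t\mathbb E\log\|w_t(\theta)\|$ exists and $\hat F(\theta)\to F(\theta):=2\gamma(\theta)$ in probability (Lemma 1). We call $F$ the population meta-objective.

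Our two running examples have $M(\eta)=I-\eta xx^\top$ and $H=\mathbb Exx^\top$.

- The *Gaussian model* has $x\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and $\Theta=(0,\infty)$.
- The *spherical model* has $x$ uniform on the unit sphere, $d\ge3$ and $\Theta=(0,2)$. In this model no inner step increases the loss.

Regularity also holds for finite training sets.

**Proposition 1.** *Let $X$ be a finite set of nonzero vectors that spans $\mathbb R^d$ and cannot be split into two nonempty mutually orthogonal subsets. Let $A$ be the average of $xx^\top$ over a minibatch of fixed size, drawn uniformly from $X$ with replacement. Let $P(\theta)$ be a matrix polynomial with $P(\theta_0)=\eta_0I$ for some $\theta_0$ and some $0<\eta_0<1/\max_X\|x\|^2$. Then almost every $\theta$ is regular for $M(\theta)=I-P(\theta)A$. Almost every step size is regular in the Gaussian and spherical models.*

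This covers a scalar step size, per-coordinate step sizes and full preconditioners. For a scalar step size, over-parameterized problems are included by restricting to the span of the data.

## 3 The Distribution of the Meta-Gradient

**Theorem 3.** *The function $F$ is locally integrable on $\Theta$ and has a gradient in measure. There is a measurable family of centered Cauchy laws $\Xi_\theta$, depending only on the law of $M$, with the following property. If $\theta$ has a density on $\Theta$ and is independent of the runs, then as $t\to\infty$,*

$$\big(\theta,\nabla\hat F(\theta)\big)\ \Rightarrow\ \big(\theta,\nabla F(\theta)+\Xi_\theta\big).$$

*More strongly, let $\kappa_v(\theta)$ be the scales of $\Xi_\theta$. For all $v\in\mathbb R^p$ and $\varphi\in L^1(\Theta)$,*

$$\int\varphi\,e^{i\langle v,\nabla\hat F\rangle}d\theta\ \longrightarrow\ \int\varphi\,e^{i\langle v,\nabla F\rangle-\kappa_v}d\theta\quad\text{in probability.}\tag{1}$$

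*When $p=1$, extend $\gamma$ to complex parameters and let $\mu=\frac1{2\pi}\Delta\gamma$. Then $\Xi_\eta$ has scale $\kappa=2\pi\rho$, where $\rho$ is the density of the absolutely continuous part of $\mu|_{\mathbb R}$.*

The limit does not depend on $m$, on $H$ or on the starting vectors. Next we show that the noise is present.

**Theorem 4.** *In the Gaussian and spherical models, $\kappa(\eta)>0$ for almost every $\eta\in\Theta$.*

As a result, both properties that Wang et al. (2021) proved for the deterministic log-loss fail for SGD.

**Corollary 1.** *Let $J\subset\Theta$ be a compact interval of positive length.*

*(a) In the Gaussian and spherical models, $\hat F$ has a local minimum inside $J$ with probability tending to one.*

*(b) In the spherical model, and in the Gaussian model with $\Sigma=I$, a single run satisfies $\int_J\mathbb E\,\hat F'(\eta)^2d\eta\ge e^{ct}$ for all large $t$.*

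The proofs are in Appendices A and B.

### 3.1 Proof Sketch of Theorem 3

The first lemma says that a run forgets its initial direction exponentially fast, even at slightly complex parameters.

**Lemma 1.** *Every regular point has a complex neighborhood, a continuous function $\gamma$ on it, and constants $\alpha,q\in(0,1)$ with the following properties. For all $z$ in the neighborhood, all unit $u,v\in\mathbb C^d$ and all $t\ge n\ge0$ with $t\geq1$,*

*(a) $\displaystyle\mathbb E\Big(\frac{\|\wedge^2\Pi_n(z)\|}{\|\Pi_n(z)u\|\,\|\Pi_n(z)v\|}\Big)^\alpha\le Cq^n$;*

*(b) $\big|\mathbb E\log\|\Pi_t(z)u\|-\mathbb E\log\|\Pi_n(z)u\|-(t-n)\gamma(z)\big|\le Cq^n$;*

*(c) $\mathbb E\big|\frac1t\log\|\Pi_t(z)u\|-\gamma(z)\big|\le Ct^{-1/3}$.*

We reduce to $p=1$ by restricting to lines. Cover almost all of $\Theta$ by countably many bounded open intervals $I$, each with a box $R=\{\eta+i\tau:\eta\in I,\ |\tau|<\delta_I\}$ on whose closure Lemma 1 holds. Take independent standard complex Gaussian vectors $a_1,\dots,a_m$, and put

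$$N=mt,\qquad Q(z)=\prod_{j=1}^ma_j^\top w_t^{(j)}(z),\qquad\nu_t=\frac1N\sum_{\zeta:\,Q(\zeta)=0}\delta_\zeta ,$$

counting zeros with multiplicity. The mass of $\nu_t$ is at most $D$. For a finite measure $\nu$ on $\mathbb C$, let

$$U_\nu(z)=\int\log\frac{|z-\zeta|}{1+|\zeta|}\,d\nu(\zeta),$$

and let $U'_\nu$ be its derivative in measure along $\mathbb R$ (Lemma 8). The meta-gradient is essentially a sum over the zeros of $Q$.

**Lemma 2.** *On $I$, we have $\hat F'-2U'_{\nu_t}\to0$ in $d\eta\otimes\Pr$-measure.*

Zeros at distance about $1/N$ from the real axis would destroy the Cauchy law. The key step shows that they are negligible. All the mass that reaches the axis in the limit is already within $N^{-2}$ of it.

**Lemma 3.** *We have $\frac1N\log|Q|\to\gamma$ in $L^1(R)$ in probability. For every $\chi\in C_c(I)$,*

$$\int\chi(\operatorname{Re}\zeta)\,\mathbf 1\{|\operatorname{Im}\zeta|\le N^{-2}\}\,d\nu_t(\zeta)\ \longrightarrow\ \int_I\chi\,d\mu\quad\text{in probability.}\tag{2}$$

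The final step is deterministic.

**Lemma 4.** *Let $N=N(t)\to\infty$, and let $N\nu_t$ be the counting measure of at most $DN$ points. Suppose that $\nu_t\to\nu$ vaguely on $\mathbb C$, and that the limit (2) holds with $\nu$ in place of $\mu$. Let $\rho$ be the density of the absolutely continuous part of $\nu|_{\mathbb R}$. Then for every real $s$,*

$$e^{isU'_{\nu_t}}\ \longrightarrow\ e^{isU'_\nu-|s|\pi\rho}\quad\text{weak-}*\text{ in }L^\infty(I).$$

For Theorem 4, Crofton's formula bounds $\rho$ from below by the expected speed, divided by $t$, at which $[w_t(\eta)]$ turns as $\eta$ varies. Perturbations of the direction contract almost surely, but their *expected* length does not decay. We use this to show that the expected speed grows linearly in $t$.

## 4 Recovering the Meta-Gradient by Clipping

Let $\mathrm{clip}_B$ truncate each coordinate to $[-B,B]$. The next theorem needs no smoothness of $F$.

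**Theorem 5.** *Let $\theta$ have a density $\varphi\in C_c^\infty(\Theta)$ and be independent of the runs. Then*

$$\lim_{B\to\infty}\ \lim_{t\to\infty}\ \mathbb E\,\mathrm{clip}_B\big(\nabla\hat F(\theta)\big)=-\int F\,\nabla\varphi=\nabla_u\,\mathbb EF(\theta+u)\big|_{u=0}.$$

For the step size in a rotation-invariant model, a fixed clipping level is enough. Choose $\epsilon>0$ and an interval $[\eta_-,\eta_+]$ with $[\eta_--\epsilon,\eta_++\epsilon]\subset\Theta$. In round $k$, draw $\xi_k$ uniformly from $[-\epsilon,\epsilon]$ and compute $g_k=\hat F'(\eta_k+\xi_k)$ on fresh runs. Starting from $\eta_1\in[\eta_-,\eta_+]$, update

$$\eta_{k+1}=\mathrm{Proj}_{[\eta_-,\eta_+]}\big(\eta_k-\mathrm{clip}_1(g_k)/\sqrt k\big).$$

**Theorem 6.** *In the spherical model, and in the Gaussian model with $\Sigma=I$, the function $F$ has a unique minimizer $\eta^*$. Suppose $\eta_-<\eta^*<\eta_+$. There are $t_0,C,c$ such that the following hold.*

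*(a) For all $t\ge t_0$ and all $k$, $\ \mathbb E\,(|\eta_k-\eta^*|-\epsilon)_+^2\le C/\sqrt k$.*

*(b) If the clipping is omitted, then for every $k$,*

$$\liminf_{t\to\infty}\ \Pr\big[\eta_j\in\{\eta_-,\eta_+\}\text{ for some }k<j\le2k\big]\ge1-e^{-c\sqrt k}.$$

Part (a) holds with one run per round, while part (b) holds even with $e^{o(t)}$ runs per round. The proofs are in Appendix C.

## 5 Nonlinear Losses and Neural Network Optimizers

Consider now the iteration $s_k=\Phi(s_{k-1},\theta,\omega_k)$ from a fixed $s_0$, where the minibatches $\omega_k$ are i.i.d. in a compact metric space. We make three assumptions.

- The map $\Phi$ and its derivatives in $(s,\theta)$ up to order three are jointly continuous, and $\Phi(0,\theta,\omega)=0$.
- The linearization $M(\theta)=\partial_s\Phi(0,\theta,\omega)$ is as in Section 2.2. For almost every $\theta$, it is invertible for all $\omega$.
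- The loss $\ell$ is $C^3$ and satisfies $\ell(s)=f(s)+O(\|s\|^3)$.

**Theorem 7.** *Let $\theta$ have a density on $\Theta$ and be independent of the minibatches. Let $\mathcal E$ be the event that $F(\theta)<0$, $s_k\to0$, and no $s_k$ equals $0$. If $\Pr[\mathcal E]>0$, then conditionally on $\mathcal E$,*

$$\Big(\theta,\ \tfrac1t\nabla_\theta\log\ell(s_t)\Big)\ \Rightarrow\ \big(\theta,\nabla F(\theta)+\Xi_\theta\big),$$

*where $F$ and $\Xi_\theta$ are those of the linearization.*

For example, take a smooth model trained with the squared loss, and a parameter $w^*$ that fits the training set exactly. Suppose the gradients of the predictions at $w^*$ form a set $X$ as in Proposition 1. Let the optimizer be $w\leftarrow w-\mathrm{NN}_\theta(g)$, where $g$ is the minibatch gradient and $\mathrm{NN}_\theta$ is a tanh network without biases whose widths are at least $d$. The linearization is $I-W_L\cdots W_1A$, which is polynomial in the weights. So Theorem 7 applies.

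Another example is SGD on the log-cosh loss with spherical inputs. Its linearization is the spherical model, so its Cauchy noise is nonzero. The proof of Theorem 7 is in Appendix D.

## 6 Conclusions

For stochastic inner optimizers, the log transform controls the size of the meta-gradient but leaves an error with a Cauchy limit law. When this error is nondegenerate, subexponential averaging does not reduce it, while clipping recovers the correct gradient in expectation. Open problems include rates of convergence in $t$, the law at a fixed meta-parameter, and the positivity of the scale for finite training sets. The last is a question about the absolute continuity of $\mu|_{\mathbb R}$.

---

Appendices A to D contain the proofs. Standard facts are collected in Appendix E.

## A Proofs of Proposition 1 and Theorem 3

**Proof of Proposition 1.** Consider the following conditions on $\theta$:

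- $P(\theta)$ and the finitely many values of $M(\theta)$ are invertible;
- $x^\top Px\notin\{0,1,2\}$ for all $x\in X$;
- $x'^\top Px\ne0$ whenever $x,x'\in X$ are not orthogonal.

Each says that certain polynomials do not vanish, and each holds at $\theta_0$. So they hold almost everywhere. Fix such a $\theta$. The first part of Definition 1 is then immediate.

The support contains $I-Pxx^\top$ for every $x\in X$. Its $k$-th power is $I-s_kPxx^\top$, where $s_k=(1-(1-x^\top Px)^k)/x^\top Px$. These numbers are distinct and nonzero for $k\geq1$.

Suppose a finite union of nonzero subspaces is invariant, and let $V$ be a maximal subspace in it. Each matrix permutes the maximal subspaces, so some power of it preserves $V$. Hence $Pxx^\top V\subset V$ for all $x\in X$. Some $x$ is not orthogonal to $V$, and then $Px\in V$. By the third condition, every $x'$ that is not orthogonal to $x$ is not orthogonal to $V$ either. Since $X$ does not split, $V$ contains $PX$, and so $V=\mathbb R^d$. This proves strong irreducibility.

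The Zariski closure of the semigroup contains every invertible matrix $I-sPxx^\top$. For large $s$ this matrix has a simple dominant eigenvalue, so Lemma 7(b) gives proximality.

In the Gaussian and spherical models, apply the same argument with $P=\eta I$ to a suitable finite subset of the support of $x$. For the moment condition, use

$$\|M(z)\|\le1+|z|\|x\|^2,\qquad\|M(z)^{-1}\|\le1+\big|1-\|x\|^2\operatorname{Re}z\big|^{-1}.$$

In the Gaussian model $\|x\|^2$ has a bounded density, so $\alpha_0=1/2$ works. In the spherical model both norms are locally bounded near each $\eta\neq1$. ∎

### A.1 Forgetting the initial direction

**Proof of Lemma 1.** Let $\Lambda_n(z,u,v)$ be the logarithm of the ratio in (a), and let $K_k=\|M_k\|+\|M_k^{-1}\|$. Then $|\Lambda_n|\le4\sum_{k\le n}\log K_k$.

A real matrix satisfies $\|\Pi u\|^2=\|\Pi\operatorname{Re}u\|^2+\|\Pi\operatorname{Im}u\|^2$. So Lemma 7(a) gives an $n$ such that $\mathbb E\Lambda_n\le-2$ at the regular point, for all complex unit $u,v$. Near that point, $|\Lambda_n|$ has a uniformly bounded exponential moment. Hence $\mathbb E\Lambda_n$ is continuous in $(z,u,v)$, and by compactness it is at most $-1$ for all $z$ in a neighborhood.

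The inequality $e^s\le1+s+s^2e^{|s|}$ now gives $\mathbb Ee^{\alpha\Lambda_n}\le1-\alpha/2$ for a small $\alpha\le\alpha_0/4$. The quantity $\sup_{u,v}\mathbb Ee^{\alpha\Lambda_n}$ is submultiplicative in $n$, which proves (a).

Let $\phi(u)=\mathbb E\log\|Mu\|$. After multiplying $v$ by a phase, we have $\|u-v\|\le\sqrt2\|u\wedge v\|$. Therefore

$$|\phi(u)-\phi(v)|\le\mathbb E\log\big(1+\sqrt2K_1^2\|u\wedge v\|\big)\le C\|u\wedge v\|^\alpha .$$

Since $\|[\Pi_nu]\wedge[\Pi_nv]\|\le e^{\Lambda_n}$, the function $\phi_n(u)=\mathbb E\phi([\Pi_nu])$ has oscillation at most $Cq^n$. Also $\phi_{n+1}(u)=\mathbb E\phi_n([Mu])$. So the intervals $[\inf\phi_n,\sup\phi_n]$ are nested and shrink to a point $\gamma(z)$. Summing the identity $\phi_n(u)=\mathbb E\log\|\Pi_{n+1}u\|-\mathbb E\log\|\Pi_nu\|$ gives (b). The function $\gamma$ is a uniform limit of continuous functions.

For (c), split the run into blocks of length $n=\lceil t^{1/3}\rceil$. The increment of the log-norm over a block has conditional mean $n\gamma+O(1)$ by (b), and conditional second moment $O(n^2)$. By orthogonality of martingale differences, the total expected error is $O(t/n+\sqrt{tn}+n)=O(t^{2/3})$. ∎

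### A.2 From the meta-gradient to zeros

In the next two proofs we set $n=\lceil2\log N/\log(1/q)\rceil$. Then $q^n\le N^{-2}$. Also $n=o(t)$, because $\log m=o(t)$.

**Proof of Lemma 2.** For one run and real $\eta$, let $u=[w_t]$ and $y_t=\partial_\eta[w_t]$. Then

$$\partial_\eta\log f(w_t)-2\,\partial_\eta\log|a^\top w_t|=2\frac{u^\top Hy_t}{u^\top Hu}-2\operatorname{Re}\frac{a^\top y_t}{a^\top u}.$$

Since $y_t\perp u$, the complex Gaussians $a^\top y_t$ and $a^\top u$ are independent given the run, and $\mathbb E|a^\top u|^{-1}<\infty$. So the right side has conditional expected modulus at most $C\|y_t\|$. It suffices to show that $Y=\frac1N\sum_j\|y_t^{(j)}\|$ tends to zero in measure.

A nonconstant real rational function $g$ of degree at most $r$ takes each value at most $r$ times. By a change of variables,

$$\int_{\mathbb R}|g'|\,\mathbf 1\{|g|\le b\}\,d\eta\le2br.\tag{3}$$

Let $W=uu^\top$, so that $\|W'\|_F=\sqrt2\|y_t\|$. Let $\tilde W$ be the corresponding projector for the shorter product $M_t\cdots M_{t-n+1}w_0$. Apply (3) to the entries of $\tilde W$ with $b=1$ and $r=2Dn$. Apply it to the entries of $W-\tilde W$ with $b=1/t$ and $r=4Dt$. Together these give

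$$\int_I\|y_t\|\,\mathbf 1\{\|W-\tilde W\|\le1/t\}\,d\eta\le C(n+1).$$

At each $\eta\in I$, condition on $w_{t-n}$. Lemma 1(a) and Markov's inequality give $\Pr[\|W-\tilde W\|>1/t]\le Cq^nt^\alpha$. A union bound over the runs costs at most $C/N$. Outside this event, $Y$ is bounded by a function whose integral over $I$ is at most $C(n+1)/t\to0$. ∎

**Proof of Lemma 3.** Given $w\neq0$, the variable $a^\top[w]$ is a standard complex Gaussian. So Lemma 1(c) gives $\mathbb E|\frac1N\log|Q(z)|-\gamma(z)|\to0$ uniformly on $R$. This proves the first claim. Taking Laplacians shows that $\gamma$ is subharmonic and that $\nu_t\to\mu$ vaguely on $R$, in probability.

Since the masses are bounded, it suffices to prove (2) for smooth $\chi\ge0$. Call its two sides $X_t$ and $X$. Fix a smooth $\beta:\mathbb R\to[0,1]$ that is supported in $[-1,1]$ and equals $1$ near $0$. Let $\psi_\delta(\eta+i\tau)=\chi(\eta)\beta(\tau/\delta)$.

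For fixed small $\delta$ and large $t$, we have $X_t\le\int\psi_\delta\,d\nu_t$. This converges in probability to $\int\psi_\delta\,d\mu$, which tends to $X$ as $\delta\to0$. Since $X_t$ is bounded, $\mathbb E(X_t-X)_+\to0$.

For the lower bound take $\psi=\psi_{N^{-2}}$, so that $\|\Delta\psi\|_{L^1}\le CN^2$. For one run let $L_k(z)=\mathbb E\log\|w_k(z)\|$. Since $L_n$ is subharmonic, $\int L_n\Delta\psi\ge0$. Lemma 1(b) therefore gives

$$\frac1{2\pi}\int L_t\,\Delta\psi\ \ge\ (t-n)\int\psi\,d\mu-Cq^nN^2\ \ge\ (t-n)X-C.$$

The left side is the expected sum of $\psi$ over the zeros of $a^\top w_t$. Averaging over the runs gives $\mathbb EX_t\ge(1-n/t)X-C/t$. Together with the upper bound, this yields $\mathbb E|X_t-X|\to0$. ∎

### A.3 From zeros to the Cauchy law

**Proof of Lemma 4.** It suffices to test against a bounded $\varphi$ with compact support in $I$. Choose an open interval $J\supset\operatorname{supp}\varphi$ with $\bar J\subset I$, and $\delta>0$, so that the boundary of $R_\delta=J\times(-\delta,\delta)$ is $\nu$-null. Split $\nu_t=\nu_t^0+\nu_t^1+\nu_t^2$ into its parts on $J\times[-N^{-2},N^{-2}]$, on the rest of $R_\delta$, and outside $R_\delta$. Split $\nu$ in the same way, with $\nu^0=\nu|_J$.

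*Far part.* For $\eta\in\operatorname{supp}\varphi$, the kernel $\operatorname{Re}\frac1{\eta-\zeta}$ is continuous outside $R_\delta$ and vanishes at infinity. So $U'_{\nu_t^2}\to U'_{\nu^2}$ pointwise on $\operatorname{supp}\varphi$.

*Middle part.* By (2), the mass of $\nu_t^1$ tends to $\varepsilon_\delta=\nu(R_\delta\setminus J)$, and $\varepsilon_\delta\to0$ as $\delta\to0$. By Lemma 8(a), both $|U'_{\nu_t^1}|$ and $|U'_{\nu^1}|$ are at most $\lambda$ outside a set of measure $C(\varepsilon_\delta+o(1))/\lambda$. Their effect on the tested integrals therefore vanishes when $t\to\infty$ and then $\delta\to0$.

*Near part.* Let $\sigma_t$ be the projection of $\nu_t^0$ onto $\mathbb R$. Remove the $N^{-3/2}$-neighborhoods of its atoms, whose total length is at most $2DN^{-1/2}$. Since

$$\Big|\frac1{\eta-\zeta}-\frac1{\eta-\operatorname{Re}\zeta}\Big|\le\frac{N^{-2}}{(\eta-\operatorname{Re}\zeta)^2},$$

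the integral of $|U'_{\nu_t^0}-U'_{\sigma_t}|$ over the remaining set is at most $2DN^{-1/2}$. So we may replace $\nu_t^0$ by $\sigma_t$.

By (2), $\sigma_t\to\nu^0$ weakly. Hence the Stieltjes transforms $h_{\sigma_t}$ of Lemma 8 converge to $h_{\nu^0}$ on the upper half-plane. For $s>0$, the functions $e^{ish_{\sigma_t}}$ and $e^{ish_{\nu^0}}$ are analytic and bounded by one there. They are thus the Poisson integrals of their boundary values. Poisson kernels span a dense subspace of $L^1(\mathbb R)$, so the boundary values converge weak-$*$.

Almost everywhere on $\mathbb R$, we have $h_{\sigma_t}=-U'_{\sigma_t}$ and $h_{\nu^0}=-U'_{\nu^0}+i\pi\rho\mathbf 1_J$. Therefore $e^{-isU'_{\sigma_t}}\to e^{-isU'_{\nu^0}-s\pi\rho}$ weak-$*$ on $J$. Complex conjugation handles the other sign. Multiply the three factors and let $\delta\to0$. ∎

**Proof of Theorem 3.** *One parameter.* Every subsequence has a further subsequence along which the conclusions of Lemma 3 hold almost surely, for all intervals of the cover and all $\chi$. (A countable dense family of $\chi$ suffices.) Fix such an outcome, and let $\nu$ be any vague limit point of $\nu_t$ on $\mathbb C$.

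We have $\frac1N\log|Q|=c_t+U_{\nu_t}$ for constants $c_t$. By Lemma 8(c), there is a real constant $c_*$ such that $\gamma=c_*+U_\nu$ as distributions on every box. Both sides are subharmonic, so they agree everywhere on the boxes. In particular, $\nu=\mu$ on the boxes, and

$$F=2c_*+2U_\nu\ \text{ a.e. on }\Theta,\qquad\nu(\mathbb C)\le D,\qquad\int_\Theta\kappa\le2\pi D,\tag{4}$$

where $\kappa=2\pi\rho$. By Lemma 8(b), $F'=2U'_\nu$ exists in measure.

Lemma 4 now gives a limit that does not depend on $\nu$ or on the subsequence. With Lemma 2, this proves (1) with $\kappa_v=|v|\kappa$ for $\varphi$ supported in one interval $I$. Linearity and approximation in $L^1$ give all $\varphi$.

*Several parameters.* Fix $v\neq0$. On almost every line parallel to $v$, almost every point of $\Theta$ is regular, so the one-parameter result applies. It gives a directional derivative in measure $\partial_vF$ and a scale $\kappa_v$, with $\kappa_{sv}=|s|\kappa_v$.

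Both are jointly measurable. The first is a limit of difference quotients. The second equals $\lim_{r\downarrow0}\pi\mu_{\theta,v}([-r,r])/r$ almost everywhere, where $\mu_{\theta,v}=\frac1{2\pi}\Delta_z\gamma(\theta+zv)$.

Translations are continuous for local convergence in measure, so $\partial_vF$ is linear in $v$ up to null sets. This defines $\nabla F$. Integrating over the lines and using dominated convergence proves (1).

By (1), each coordinate of $\nabla\hat F(\theta)$ converges in law, so $(\theta,\nabla\hat F(\theta))$ is tight. Let $(\theta,G)$ be a limit point. By (1) again, for almost every $\theta$, the conditional characteristic function of $G-\nabla F(\theta)$ equals $e^{-\kappa_v(\theta)}$ at all rational $v$. This determines the conditional law. Its rational projections are centered Cauchy, and by continuity so are all its projections. Taking a density that is positive on $\Theta$ defines the family $\Xi_\theta$.

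Finally, let $K\subset\Theta$ be a closed cube. By (4) and Lemma 8(c), on almost every coordinate segment in $K$, the function $F$ is within a uniformly bounded $L^1$ distance of a constant. Changing one coordinate at a time gives $\iint_{K\times K}|F(\theta)-F(\theta')|<\infty$. Hence $F\in L^1(K)$. ∎

## B Proofs of Theorem 4 and Corollary 1

Recall that $y_t=\partial_\eta[w_t]$.

**Lemma 5.** *For almost every $\eta$, $\ \pi\rho(\eta)\ge\liminf_t\frac1t\mathbb E\|y_t(\eta)\|$.*

*Proof.* Let $a$ be a real standard Gaussian vector. Then $|\mathbb E\log|a^\top u||\le C$ for all complex unit vectors $u$. So $\frac1t\mathbb E\log|a^\top w_t|\to\gamma$ uniformly on $R$. Hence the expected zero measure of $a^\top w_t$, divided by $t$, converges vaguely to $\mu$.

By Crofton's formula, the expected number of zeros in a compact interval $J\subset I$ is at least $\frac1\pi\int_J\mathbb E\|y_t\|\,d\eta$. Since $J$ is compact, Fatou's lemma gives $\pi\mu(J)\ge\int_J\liminf_t\frac1t\mathbb E\|y_t\|\,d\eta$. Lebesgue differentiation finishes the proof. ∎

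It remains to show that $\mathbb E\|y_t\|\ge ct$ for large $t$, at a fixed regular $\eta$. Constants may now depend on $\eta$. Let $\mathcal F_k$ be generated by the first $k$ steps.

For a unit vector $u$ and $y\perp u$, the derivative of the map $u\mapsto[Mu]$ is

$$T_M(u)y=\frac{\mathrm{pr}(My)}{\|Mu\|},$$

where $\mathrm{pr}$ projects onto the orthogonal complement of $Mu$. We have $y_0=0$ and, with $u=[w_{k-1}]$,

$$y_k=T_{M_k}(u)y_{k-1}+b_k,\qquad b_k=-\frac{\langle x_k,u\rangle\,\mathrm{pr}(x_k)}{\|M_ku\|}.\tag{5}$$

In both models $\mathbb E[\|b_k\|\mid\mathcal F_{k-1}]\le C$. This is clear in the spherical model, since $\eta\ne1$. In the Gaussian model it follows from (7) below.

We also have $\|T_{\Pi_n}(u)\|\le\|\wedge^2\Pi_n\|/\|\Pi_nu\|^2$. Unrolling (5) and applying Lemma 1(a) gives

$$\mathbb E[\|y_{k+n}\|^\alpha\mid\mathcal F_k]\le Cq^n\|y_k\|^\alpha+C.\tag{6}$$

### B.1 Theorem 4 in the spherical model

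By rotation invariance, $\mathbb E\|T_M(u)y\|$ is the same for all orthonormal pairs $u,y$. Its integral along a great circle is $2\pi$, because $M$ maps great circles to great circles. So it equals $1$.

Fix orthonormal $u,y$. Write $T=T_M(u)$, and let $b$ be the forcing term in (5). The orthogonal map $2uu^\top-I$ preserves the law of $x$, fixes $u$ and negates $y$. So for $r\ge0$,

$$g(r):=\mathbb E\|rTy+b\|-r=\tfrac12\mathbb E\big[\|rTy+b\|+\|rTy-b\|-2\|rTy\|\big].$$

Since $d\ge3$, the vectors $u,y,x$ are almost surely linearly independent. Then so are $Mu,My,x$, and hence so are $Ty,b$. The strict triangle inequality shows that the continuous function $g$ is positive on $[0,\infty)$.

By (6), the variables $\|y_k\|$ are tight. Therefore $\mathbb E\|y_t\|=\sum_{k<t}\mathbb E\,g(\|y_k\|)\ge ct$. ∎

### B.2 Theorem 4 in the Gaussian model

Without rotation invariance, expected lengths are preserved only up to constants. Define $S_n(u,y)=\mathbb E\|T_{\Pi_n}(u)y\|$.

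**Lemma 6.** *(a) We have $c\|y\|\le S_n(u,y)\le C\|y\|$ for all $n\ge0$, all unit $u$ and all $y\perp u$.*

*(b) For each $K$ there is $p_K>0$ such that $\Pr[\|y_k\|\ge K]\ge p_K$ for all $k\ge1$.*

*Proof.* For a unit vector $u$, the map $x\mapsto v=Mu=u-\eta\langle x,u\rangle x$ sends $\{\langle x,u\rangle\neq0\}$ two-to-one onto $\{\langle v,u\rangle<1\}$. Its inverse branches are

$$x=\pm\frac{u-v}{\sqrt{\eta(1-\langle u,v\rangle)}}.$$

So on the ball $\|v\|\le1/2$, the vector $x$ is bounded and the density of $Mu$ lies between two positive constants, uniformly in $u$. Since $d\ge2$, it follows that

$$\sup_u\ \mathbb E\Big(\frac{1+\|x\|^2}{\|Mu\|}\Big)^{3/2}<\infty.\tag{7}$$

(a) Let $\|y\|=1$ and $u_\delta=u\cos\delta+y\sin\delta$. The angle between $\Pi_nu$ and $\Pi_nu_\delta$ is $\int_0^\delta\|T_{\Pi_n}(u_s)\partial_su_s\|\,ds$. For fixed $n$, the chain rule and (7) bound this angle divided by $\delta$ in $L^{3/2}$.

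A real Gaussian hyperplane $a^\perp$ separates two vectors with probability equal to their angle divided by $\pi$. Writing $a_n=[\Pi_n^\top a]$, uniform integrability gives

$$S_n(u,y)=\pi\lim_{\delta\downarrow0}\tfrac1\delta\Pr\big[\langle a_n,u\rangle\langle a_n,u_\delta\rangle<0\big].\tag{8}$$

Since $M$ is symmetric, $a_{n+1}$ has the law of $[Ma_n]$ with $M$ independent of $a_n$. By the density bound above, this law dominates a fixed multiple of the uniform law. So (8) gives $S_n\ge cS_0=c$.

For the upper bound, let $K_n=\sup_{u,\delta}\frac1\delta\Pr[|\langle a_n,u\rangle|\le\delta]$. By (8), $S_n\le\pi K_n$. Also $K_0<\infty$. We show that $K_n$ stays bounded.

For unit vectors $u,u'$, the product $\xi=\langle u,x\rangle\langle u',x\rangle$ has the law of $rA$. Here $r\sim\chi^2_2$ and $A=\lambda\cos\phi\cos(\phi-\phi_0)$, with $\phi$ uniform and independent of $r$, and $\lambda\ge\lambda_{\min}(\Sigma)$. Given $\phi$, the density of $\xi$ at $s$ is at most

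$$\frac1{2|A|}e^{-|s|/(2|A|)}\le C|s|^{-3/4}|A|^{-1/4}.$$

By Cauchy–Schwarz, $\mathbb E|A|^{-1/4}\le C$. So $\xi$ has density at most $C|s|^{-3/4}$. Integrating gives $\Pr[|\xi-s|\le\delta]\le C\delta|s|^{-3/4}$ for all $s$ and $\delta$.

On the shell $j\le x^\top\Sigma^{-1}x<j+1$, we have $\|M\|\le C(j+1)$. On the same shell, the density of $x$ is at most $2^{d/2}e^{-j/4}$ times that of $\sqrt2x$. Therefore

$$\Pr\big[|\langle[Mu'],u\rangle|\le\delta\big]\le\sum_{j\ge0}2^{d/2}e^{-j/4}\Pr\big[|\langle u',u\rangle-2\eta\xi|\le C(j+1)\delta\big]\le C\delta\,|\langle u',u\rangle|^{-3/4}.$$

Taking $u'=a_n$ gives $K_{n+1}\le C\sup_u\mathbb E|\langle a_n,u\rangle|^{-3/4}\le4CK_n^{3/4}$. Hence $\sup_nK_n<\infty$.

(b) Condition on $u=[w_{k-1}]$ and $y=y_{k-1}$. Let $v=M_ku$ and $z=y-u/\eta$, so that $\|z\|\ge\max(\|y\|,1/\eta)$. The inversion formula turns (5) into

$$y_k=\frac1{\|v\|}\,\mathrm{pr}\Big(z+\frac v\eta+\frac{\langle v,y\rangle(u-v)}{1-\langle u,v\rangle}\Big).$$

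Let $r\le1/16$. Consider the event that $\|v\|\le r$ and that $v$ makes an angle of at least $\pi/6$ with the line $\mathbb Rz$. It has probability at least $cr^d$. On this event $\|\mathrm{pr}(z)\|\ge\|z\|/2$, while the other two terms have total norm at most $4r\|z\|\le\|z\|/4$. So $\|y_k\|\ge1/(4\eta r)$. Choose $r$ small. ∎

We can now prove linear growth. Fix $t$, and let $X_k=S_{t-k}([w_k],y_k)$ for $k\le t$. Each $S_n(u,\cdot)$ is a norm, and $S_{n+1}(u,y)=\mathbb ES_n([Mu],T_M(u)y)$. So (5) and Lemma 6(a) give

$$\mathbb E[X_{k+1}\mid\mathcal F_k]\ge X_k-C.$$

Fix $n$ so that the coefficient $Cq^n$ in (6) is at most $1/2$. For a constant $L$, put $Z_k=X_k-\|y_k\|^\alpha-L$. Then, for $k+n\le t$,

$$\mathbb E[Z_{k+n}\mid\mathcal F_k]\ge Z_k+\tfrac12\|y_k\|^\alpha-C',$$

where $C'$ does not depend on $L$. If $Z_k>0$, then $\|y_k\|\ge L/C$. So for large $L$, the drift is at least $1$ on $\{Z_k>0\}$. Jensen's inequality gives

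$$\mathbb E(Z_{k+n})_+\ge\mathbb E(Z_k)_++\Pr[Z_k>0].$$

Since $\alpha<1$, the lower bound in Lemma 6(a) shows that $Z_k>0$ once $\|y_k\|$ exceeds a constant $K$. Sum over $k=t-n,t-2n,\dots$ with $k\geq1$, and use Lemma 6(b). This gives

$$\mathbb E\|y_t\|\ge\mathbb E(Z_t)_+\ge p_K\lfloor(t-1)/n\rfloor .$$

By Lemma 5, Theorem 4 follows. ∎

### B.3 Proof of Corollary 1

(a) By (1), the distribution of $\hat F'$ under normalized Lebesgue measure on either half of $J$ converges weakly, in probability. By Theorem 4, the limit has full support. So with probability tending to one, $\hat F'$ is negative at a point of the left half and positive at a point of the right half. There is a local minimum between these points.

(b) By rotation invariance, $\mathbb E\hat F-F$ is constant in $\eta$. Let $V_t$ be the integral in the statement, and suppose that $V_t\le e^{o(t)}$ along a subsequence. For these $t$, Fubini's theorem gives $\mathbb E\hat F'=F'$ almost everywhere on $J$. With $m=1+\lceil tV_t\rceil$ runs, we would then have $\int_J\mathbb E(\hat F'-F')^2\le1/t$. This contradicts Theorems 3 and 4. ∎

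## C Proofs for Section 4

**Proof of Theorem 5.** Take $p=1$ first. By Theorem 3, the inner limit is $\int\varphi\,\mathbb E\,\mathrm{clip}_B(F'+\kappa\mathsf C)\,d\eta$.

Given $\varepsilon>0$, choose a smooth odd $\psi$ such that $\psi'$ has compact support, $\psi(s)=s$ for $|s|\le1/2$, and $|\psi-\mathrm{clip}_1|\le\varepsilon$. By (4) and Lemma 8(a),

$$\int_\Theta\Pr\big[|F'+\kappa\mathsf C|>B/2\big]\,d\eta\le CD/B.$$

So replacing $\mathrm{clip}_B(s)$ by $B\psi(s/B)$ changes the integral by at most $CD\varepsilon\|\varphi\|_\infty$, for every $B$. It suffices to prove the result for $\psi$.

Let $\Psi$ be the Poisson extension of $\psi$ to the upper half-plane. Its partial derivatives are, up to sign, the Poisson and conjugate Poisson integrals of $\psi'$. They are therefore bounded and continuous up to the boundary. Since $\Psi$ is odd in the real part, $\nabla\Psi(0)=(1,0)$. Thus the functions $\Psi_B(\zeta)=B\Psi(\zeta/B)$ are uniformly Lipschitz, vanish at $0$, and tend to $\operatorname{Re}\zeta$ as $B\to\infty$.

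The Poisson kernel is the Cauchy density, so

$$\mathbb E\,B\psi\big((F'+\kappa\mathsf C)/B\big)=\Psi_B(F'+i\kappa).$$

Let $h=2h_\nu$ with $\nu$ from (4), so that $F'=-\operatorname{Re}h$ on $\Theta$. The sum $\Psi_B(F'+i\kappa)+\Psi_B(h)$ tends to zero almost everywhere. Its modulus is at most $C(\kappa+\operatorname{Im}h)$, whose integral is at most $CD$. So it remains to show that $\int\varphi\,\Psi_B(h)\to\int\varphi'F$.

Put $\tilde\varphi(\eta+i\tau)=\tau\beta(\tau)\varphi(\eta)$, with $\beta$ from the proof of Lemma 3. Then $|\Delta\tilde\varphi|\le C\tau$ for $\tau>0$. For any bounded harmonic $g$ on the upper half-plane, Green's formula gives

$$\int\varphi\,g\,d\eta=-\iint_{\tau>0}g\,\Delta\tilde\varphi .$$

Apply this to $g=\Psi_B\circ h$ and to $g=\operatorname{Re}h(\cdot+i\delta)$. Both are at most $CD/\tau$ in modulus. Both tend to $\operatorname{Re}h$ pointwise, as $B\to\infty$ and $\delta\downarrow0$ respectively. By dominated convergence,

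$$\lim_{B\to\infty}\int\varphi\,\Psi_B(h)=\lim_{\delta\downarrow0}\int\varphi\operatorname{Re}h(\eta+i\delta)\,d\eta=\lim_{\delta\downarrow0}\int2\varphi'\,U_{\tilde\nu}(\eta+i\delta)\,d\eta=\int\varphi'F.$$

For $p>1$, apply this argument on almost every line parallel to a coordinate axis. All bounds depend only on $D$, on $\psi$, and on the support and $C^2$ norm of $\varphi$. So we may integrate over the lines by dominated convergence. ∎

**Proof of Theorem 6.** *Unimodality.* Let $b$ be the square of one coordinate of a uniform unit vector, and let $\psi(s)=\mathbb E\log(1-bs(2-s))$. Then $F(\eta)=\mathbb E\psi(\eta\|x\|^2)$. The function $\psi$ is continuous, has negative derivative on $(0,1)$ and positive derivative on $(1,\infty)$, and grows logarithmically. This settles the spherical model, with $\eta^*=1$.

In the Gaussian model, $F(\eta)=\int_0^\infty\Pr[\chi_d^2>s/\eta]\,d\psi(s)$. Differentiating shows that $F'(\eta)$ has the sign of

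$$\int_0^\infty s^{d/2}e^{(1-s)/(2\eta)}\,d\psi(s).$$

The parts of this integral over $s<1$ and over $s>1$ are both strictly increasing in $\eta$. The integral tends to $-\infty$ as $\eta\to0$ and to $+\infty$ as $\eta\to\infty$. So $F'$ is negative before a unique point $\eta^*$ and positive after it.

*Uniformity.* The law of $g_k$ given $\eta_k=\eta$ is Lipschitz in $\eta$ in total variation, uniformly in $t$. So for each bounded continuous test function, the convergence in Theorem 3 is uniform over $\eta\in[\eta_-,\eta_+]$, and the limit is continuous in $\eta$.

(a) By symmetry, $\mathbb E\,\mathrm{clip}_1(F'+\kappa\mathsf C)$ has the strict sign of $F'$. By compactness, there are $t_0$ and $c$ such that for $t\ge t_0$,

$$\operatorname{sign}(\eta_k-\eta^*)\,\mathbb E[\mathrm{clip}_1(g_k)\mid\eta_k]\ge c\quad\text{whenever }|\eta_k-\eta^*|\ge\epsilon .$$

The function $V(\eta)=(|\eta-\eta^*|-\epsilon)_+^2$ has a $2$-Lipschitz derivative, and the projection does not increase it. On the search interval, $|V'|\ge2V/(\eta_+-\eta_-)$. Hence, for some $c'\in(0,1]$,

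$$\mathbb EV(\eta_{k+1})\le(1-c'/\sqrt k)\,\mathbb EV(\eta_k)+1/k.$$

Induction gives $\mathbb EV(\eta_k)\le C/\sqrt k$.

(b) Let $\lambda=1+(\eta_+-\eta_-)\sqrt{2k}$. In a round $j\in[k,2k)$, the unclipped update lands on an endpoint whenever $|g_j|\ge\lambda$. We have

$$\Pr[|F'+\kappa\mathsf C|\ge2\lambda]\ge\Pr[|\kappa\mathsf C|\ge2\lambda]\ge c\min(\kappa,1)/\lambda .$$

By Theorem 4 and compactness, the average of $\min(\kappa,1)$ over $[\eta-\epsilon,\eta+\epsilon]$ is bounded below on the search interval. Use a continuous test function between the indicators of $\{|g|\ge2\lambda\}$ and $\{|g|\ge\lambda\}$. For large $t$, each of these $k$ rounds then hits an endpoint with conditional probability at least $c/\sqrt k$. The probability that none does is at most $(1-c/\sqrt k)^k\le e^{-c\sqrt k}$. ∎

## D Proof of Theorem 7

Let $w_t$ be the linearized run driven by the same minibatches. Fix a regular $\theta$ with $\gamma<0$ at which all values of $M$ are invertible. We claim that, almost surely on $\mathcal E$,

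$$\nabla_\theta\log\ell(s_t)-\nabla_\theta\log f(w_t)\quad\text{converges to a finite limit.}\tag{9}$$

This proves the theorem, as follows. Take $m=1$ in (1). Since the convergence is in probability, we may multiply by any bounded function of the minibatches and take expectations. Such products span a dense subspace of $L^1(d\theta\otimes\Pr)$. So we may also test against $\mathbf 1_{\mathcal E}$ times any integrable function of $\theta$. The limit law therefore holds for the linearized run conditionally on $\mathcal E$, and (9) transfers it to $s_t$.

*Step 1: the decay rate.* Fix $n$. On $\mathcal E$, the increment of $\log\|s_k\|$ from time $jn$ to time $(j+1)n$ equals

$$\log\big\|M_{(j+1)n}\cdots M_{jn+1}[s_{jn}]\big\|+o(1).$$

Define $[0]$ to be any fixed unit vector. The first term is bounded, and by Lemma 1(b) its conditional mean is within $C$ of $n\gamma$, where $C$ does not depend on $n$. Apply the martingale law of large numbers and let $n\to\infty$. This gives $\frac1t\log\|s_t\|\to\gamma$ almost surely on $\mathcal E$. Likewise $\frac1t\log\|w_t\|\to\gamma$.

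*Step 2: forced recursions.* Almost surely, for all matrices $M'_k$ with $M_k'-M_k\to0$,

$$\log\|M_t'\cdots M'_{k+1}\|\le\gamma(t-k)+o(t)\quad\text{uniformly in }k\le t.$$

To see this, cut the product at multiples of $n$, apply the law of large numbers to the log-norms of the blocks, and let $n\to\infty$. Consequently, if $z_k=M_k'z_{k-1}+r_k$ with $\|r_k\|\le e^{\lambda k+o(k)}$, then $\|z_t\|\le e^{\max(\gamma,\lambda)t+o(t)}$. The same holds for $\wedge^2M_k$, with $\gamma+\gamma_2$ in place of $\gamma$.

*Step 3: comparison.* Say that a sequence has *rate $\lambda$* if both it and its $\theta$-derivative are bounded by $e^{\lambda t+o(t)}$. Rates add under products. We have

$$\partial_\theta s_k=\big(M_k+O(\|s_{k-1}\|)\big)\partial_\theta s_{k-1}+O(\|s_{k-1}\|).$$

So Steps 1 and 2 show that $s_t$ has rate $\gamma$, and so does $w_t$. It follows that $\|w_t\|^{-2}$ and $1/f(w_t)$ have rate $-2\gamma$. By Taylor's theorem, the remainder $\varrho_t=s_t-M_ts_{t-1}$ has rate $2\gamma$.

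Let $\delta=\min(\gamma-\gamma_2,-\gamma)>0$. Apply Step 2 to the identity

$$s_t\wedge w_t=\wedge^2M_t(s_{t-1}\wedge w_{t-1})+\varrho_t\wedge w_t,$$

and then to its derivative. This shows that $s_t\wedge w_t$ has rate $2\gamma-\delta$.

Write $s_t=c_tw_t+r_t$ with $r_t\perp w_t$. Then $r_t=(s_tw_t^\top-w_ts_t^\top)w_t/\|w_t\|^2$ has rate $\gamma-\delta$. Hence

$$c_t-c_{t-1}=\langle M_tr_{t-1}+\varrho_t,w_t\rangle/\|w_t\|^2$$

has rate $-\delta$. So $c_t$ and $\nabla_\theta c_t$ converge exponentially fast. The limit of $c_t$ is nonzero. Otherwise we would have $\|s_t\|\le e^{(\gamma-\delta)t+o(t)}$, contrary to Step 1.

Finally, $\ell(s_t)-f(s_t)$ has rate $3\gamma$, so $\ell(s_t)/f(w_t)-c_t^2$ has rate $-\delta$. Thus the ratio $\ell(s_t)/f(w_t)$ has a positive limit, and its gradient converges. This proves (9). ∎

## E Tools

### E.1 Products of random matrices

**Lemma 7.** *(a) (Bougerol and Lacroix, 1985, Part A, Chapter III.) Let $\Pi_n$ be a product of i.i.d. matrices in $\mathrm{GL}_d(\mathbb R)$ with $\mathbb E\log^+\|M^{\pm1}\|<\infty$. Suppose their support generates a strongly irreducible and proximal semigroup. Then there are $\gamma>\gamma_2$ such that*

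$$\tfrac1n\mathbb E\log\|\Pi_n\|\to\gamma,\qquad\tfrac1n\mathbb E\log\|\wedge^2\Pi_n\|\to\gamma+\gamma_2,$$

*and $\frac1n\mathbb E\log\|\Pi_nu\|\to\gamma$ uniformly over real unit vectors $u$.*

*(b) (Goldsheid and Margulis, 1989.) A strongly irreducible subsemigroup of $\mathrm{GL}_d(\mathbb R)$ is proximal if its Zariski closure is proximal.*

### E.2 Logarithmic potentials

Let $\nu$ be a finite positive measure on $\mathbb C$. Define a measure $\tilde\nu$ on $\mathbb R$ by replacing each point $\zeta$ with the Cauchy law of center $\operatorname{Re}\zeta$ and scale $|\operatorname{Im}\zeta|$. By the Poisson formula, $U_\nu-U_{\tilde\nu}$ is constant on $\mathbb R$. For $\operatorname{Im}z>0$, let

$$h_\nu(z)=\int\frac{d\tilde\nu(s)}{s-z}.$$

Then $\operatorname{Im}h_\nu\ge0$ and $|h_\nu(z)|\le\nu(\mathbb C)/\operatorname{Im}z$.

**Lemma 8.** *(a) The function $h_\nu$ has boundary values almost everywhere on $\mathbb R$. Their imaginary part is $\pi$ times the density of the absolutely continuous part of $\tilde\nu$. The set where $|h_\nu|>\lambda$ has Lebesgue measure at most $C\nu(\mathbb C)/\lambda$.*

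*(b) On $\mathbb R$, the function $U_\nu$ has derivative in measure $U_\nu'=-\operatorname{Re}h_\nu$.*

*(c) We have $\int_{-K}^K|U_\nu|\,d\eta\le C_K\,\nu(\mathbb C)$. If $\nu_t\to\nu$ vaguely with bounded masses, then $U_{\nu_t}\to U_\nu$ as distributions on $\mathbb C$.*

*Proof.* Part (a) consists of Fatou's theorem and Kolmogorov's weak-type inequality (Garnett, 1981, Chapters I and III).

For (b), let $k(s)=\log|1+1/s|-s/(1+s^2)$ and $k_\delta(s)=k(s/\delta)/\delta$. For $\delta>0$,

$$\frac{U_\nu(\eta+\delta)-U_\nu(\eta)}\delta+\operatorname{Re}h_\nu(\eta+i\delta)=(k_\delta*\tilde\nu)(\eta).$$

The kernel $k$ is integrable and has integral zero. So the contribution of the absolutely continuous part of $\tilde\nu$ tends to zero in $L^1$. Up to an arbitrarily small mass, the singular part lives on a compact null set. Its contribution then tends to zero in $L^1$ outside any neighborhood of that set. Hence the right side tends to zero in measure. Negative $\delta$ follows by translation.

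For (c), the kernel $\log\frac{|z-\zeta|}{1+|\zeta|}$ is bounded in $L^1[-K,K]$ uniformly in $\zeta$. Its integral against a test function on $\mathbb C$ is continuous in $\zeta$ and vanishes at infinity. ∎

### E.3 Crofton's formula

Let $\eta\mapsto u(\eta)$ be a piecewise $C^1$ curve of length $L$ on the unit sphere of $\mathbb R^d$, and let $a$ be a real standard Gaussian vector. The expected number of parameters $\eta$ with $\langle a,u(\eta)\rangle=0$ is $L/\pi$ (see Edelman and Kostlan, 1995).
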